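# A four-point proof of the accuracy bounds for ensembles under 0-1 loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouckaert gave tight upper and lower bounds on the accuracy of a voting ensemble in terms of the mean accuracy of its members. This paper proves both bounds and their tightness from one observation: the bounds describe a trapezoid, and each of its four corners is produced by a single instance.

The same four instances serve for any number of classes and members, and for all the voting schemes he considered. We also show how the strictness of the bounds depends on the way ties are broken.

## 1 Introduction

Ensemble methods such as bagging and boosting predict by a vote. For an ensemble with accuracy $A$, mean member accuracy $\bar A$ and $m$ classes, the main theorem of Bouckaert [2, Theorem 4] states that, subject to $0\le A\le 1$,

$$2\bar A-1<A<m\bar A,$$

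and that these bounds can be realized. His Theorems 1 to 3 are the versions for democratic voting.

The lower bound is also known as the factor two bound [9]. It has short proofs by a pointwise inequality [4] and by Markov's inequality [10]. Both inequalities, in non-strict form, follow from [5, Lemma 11].

Most of the work lies in tightness. It has been approached through cyclic allocations of votes [2] and, for majority voting, through patterns of success and failure [8], linear programming [11] and a two-point distribution [1]. Reading sharp bounds from a convex hull is a classical method [6], applied to exchangeable binary votes in [3].

In this article, we use the convex hull method with one further device: the ensemble votes first, and the true classes are chosen afterwards. Tightness then reduces to a table with four rows. No earlier result is used.

The strict signs in [2] need a correction, since $\bar A=0$ forces $A=0$ and $\bar A=1$ forces $A=1$. We prove both valid forms of the statement. With a fixed rule for ties, the bounds are non-strict and attained exactly. With random ties, they are strict for $0<\bar A<1$ and can be approached arbitrarily closely.

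Section 2 sets up notation. Section 3 gives the proof and compares it with earlier ones, and Section 4 concludes.

## 2 Terms and definitions

An *instance* $(\mathbf x,y)$ is drawn from a distribution $P$, where $\mathbf x$ is the input and the *true class* $y$ lies in a set $Y$ of size $m\ge2$. An *ensemble* has members $C_1,\dots,C_k$, $k>1$, with *weights* $w_i\ge0$ that sum to one. Voting is *uniform* if all weights are $1/k$.

On input $\mathbf x$, member $i$ contributes a probability distribution $v_i(\cdot|\mathbf x)$ on $Y$. Under *probabilistic voting* it may be any distribution. Under *democratic voting* it is concentrated on the class that the member predicts. The *share* of class $y$ is

$$v(y|\mathbf x)=\sum_{i=1}^k w_i\,v_i(y|\mathbf x).$$

The shares sum to one. The ensemble predicts a class $C(\mathbf x)$ of largest share, the *winner*. A *runner-up* is a class of largest share among the others. Ties for the lead are broken either by a *fixed rule*, meaning any deterministic rule that does not see the true class, or *at random*, meaning uniformly and independently of the true class.

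The *accuracy* of the ensemble is $A=\Pr(C(\mathbf x)=y)$. As in [2], member $i$ has accuracy $A_i=E\,v_i(y|\mathbf x)$, and the *mean accuracy* is $\bar A=\sum_i w_iA_i$.

Let $s=v(y|\mathbf x)$ be the share of the true class, and let $c$ be $1$ if that class wins and $0$ otherwise. By linearity of expectation,

$$(\bar A,A)=E\,(s,c). \tag{1}$$

A point is *realized* if it equals $(\bar A,A)$ for some ensemble and some distribution $P$. The constructions in [2] also choose $P$.

## 3 Bounds under 0-1 loss

The inequalities $0\le A\le1$ and $2\bar A-1\le A\le m\bar A$ define a trapezoid $T$ in the $(\bar A,A)$ plane. Its corners are

$$(0,0),\qquad(\tfrac12,0),\qquad(1,1),\qquad(\tfrac1m,1).$$

We prove the main theorem first, and then carry the construction over to democratic voting and to random ties.

### 3.1 Probabilistic voting with multinomial class

**LEMMA 3.1** *For every voting scheme and every way of breaking ties, $(\bar A,A)\in T$.*

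**Proof:** The winner has the largest of $m$ shares, so it has at least $1/m$. Any other class has no more than the winner, so it has at most $1/2$. Hence $(s,c)$ lies on the top or the bottom edge of $T$. Since $T$ is convex, it contains the mean (1). □

Figure 1: One instance for each corner of $T$.

| row | division of the vote | true class | $(s,c)$ |
|---|---|---|---|
| 1 | all on one class | winner | $(1,1)$ |
| 2 | all on one class | runner-up | $(0,0)$ |
| 3 | even over all $m$ classes | winner | $(1/m,1)$ |
| 4 | even over two classes | runner-up | $(1/2,0)$ |

**LEMMA 3.2** *Under probabilistic voting with any $k$, any weights and any fixed rule for ties, every point of $T$ is realized.*

**Proof:** On four distinct inputs, let every member divide its vote as in Figure 1. This determines the winners. Now assign the true classes as in the third column. The four instances give the four corners of $T$, so by (1) the distributions on them give all of $T$. □

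**THEOREM 1** *Every ensemble satisfies*

$$\max(0,\,2\bar A-1)\;\le\;A\;\le\;\min(1,\,m\bar A). \tag{2}$$

*Under probabilistic voting with any $k$, any weights and any fixed rule for ties, both bounds and all values between them are realized for every $\bar A\in[0,1]$.*

**Proof:** The region (2) is $T$, so Lemmas 3.1 and 3.2 apply. □

### 3.2 Democratic voting with multinomial class

Whole votes cannot always be divided evenly, but a nearly even division is enough. We say that the bounds are *realized within* $\epsilon$ if, for every $\bar A\in[0,1]$ and each bound in (2), some realized point $(\bar A,A)$ has $A$ within $\epsilon$ of that bound.

**LEMMA 3.3** *Suppose the votes in rows 3 and 4 are altered so that the winners are not random and, with the true classes assigned as before, $s$ changes by at most $\delta$. Then the bounds are realized within $m\delta$.*

**Proof:** Shift the probability gradually from row 2 to row 3, and then from row 3 to row 1. With the original votes, $(\bar A,A)$ traces the upper bound. Going through row 4 instead traces the lower bound. The alteration leaves $A$ unchanged and moves $\bar A$ by at most $\delta$, and $\bar A$ still runs continuously from $0$ to $1$. Both bounds have slope at most $m$. □

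**THEOREM 2** *Under democratic voting with any fixed rule for ties, the bounds (2) are realized within $m/k$ by uniform weights. If $k\ge m$, each is realized exactly by suitable weights.*

**Proof:** For uniform weights, deal the $k$ votes in turn to the $m$ classes of row 3, and likewise to the two classes of row 4. Lemma 3.3 applies with $\delta=1/k$.

For the second claim, rows 1 and 2 are available with any weights, and each bound needs only one of rows 3 and 4. Give each class used in that row its own group of members, and give the groups equal total weight. □

The condition $k\ge m$ is needed for the upper bound, because a democratic winner has share at least $1/k$, which gives $A\le k\bar A$.

The uniform construction is best possible for every $k$. A winner has at least $\lceil k/m\rceil$ votes and any other class has at most $\lfloor k/2\rfloor$, and dealing attains both numbers. So, by the proof of Lemma 3.1, no point outside the convex hull of the four rows can be realized.

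### 3.3 Voting with random ties

**THEOREM 3** *If ties are broken at random and $0<\bar A<1$, then*

$$2\bar A-1<A<m\bar A. \tag{3}$$

*The bounds (2) are realized within $2m/k$ under uniform democratic voting. They are realized within any $\epsilon>0$ under probabilistic voting, and under democratic voting with $k\ge m$ and suitable weights.*

**Proof:** If the mean (1) lies on a slanted edge of $T$, then almost surely $(s,c)$ lies on that edge, and hence at one of its two ends. The ends $(1/m,1)$ and $(1/2,0)$ arise only from ties. Such a tie goes the other way with probability at least $1/2$, giving a point off the edge. So these ends have probability zero, and the mean is $(0,0)$ or $(1,1)$. This proves (3).

For realization, use the constructions above. Where row 3 or 4 has a tie for the lead, move a share $\eta>0$ from one leader to another, which makes the winner unique. Under uniform democratic voting move one vote, so that Lemma 3.3 applies with $\delta=2/k$. In the other two cases it applies with $\delta=\eta$, which may be arbitrarily small. □

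In terms of the losses $L=1-A$ and $\bar L=1-\bar A$, the results read as follows.

**CONSEQUENCE 3.1** *Subject to $0\le L\le1$,*

$$m\bar L+1-m\le L\le2\bar L,$$

*with strictness and realization as in Theorems 1 to 3.*

**Proof:** Substitute in (2) and (3). □

### 3.4 Discussion

Theorem 1 corresponds to Theorem 4 of [2], and Theorem 2 to Theorems 1 to 3 there. Theorem 3 supplies the strict signs.

Lemma 3.1 is the known pointwise argument [4, 5] in geometric form, and we claim no improvement for the inequalities alone. The simplification is in proving them together with their tightness.

The construction in [2] rotates the correct votes through $k+1$ regions of the instance space. It treats each bound separately, distinguishes even from odd $k$ and small from large $\bar A$, and assumes that ties fall the desired way. Its extension to more classes is given in outline.

The shortest earlier tightness proof we know is that of Bax [1, Theorem 1]. He mixes a unanimous correct vote with a narrowest wrong majority, our rows 1 and 4, and solves for the mixing probability. This covers the lower bound for uniform majority voting with $k$ odd and $\bar A>1/2$. The extreme votes themselves also appear, for majority voting, in the patterns of [8]. Leblanc and Germain [7] sharpen the factor two bound by conditioning on whether the ensemble errs and dividing the weights as evenly as possible.

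To obtain the whole theorem from Markov's inequality and Bax's argument, one would still need a second construction for the upper bound, the ranges where the bounds equal $0$ or $1$, and a treatment of ties. Section 3.1 needs none of these as a separate step. Convexity covers both bounds and all ranges at once, and no mixing probability is computed. Choosing the true class after the vote makes the outcome of a tie irrelevant.

## 4 Conclusion

The accuracy bounds rest on two facts: a winning class has at least $1/m$ of the vote, and a losing class has at most half. Even divisions attain these limits, unanimous votes supply the other two corners, and averaging fills in the trapezoid. Four instances therefore account for every combination of ensemble accuracy and mean member accuracy.
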